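# Sharp Error Bounds and Gradient Method Rates for Nuclear Norm Regularization and Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's error bound for the group lasso holds for all data, but its analog for the nuclear norm can fail without strict complementarity. We determine what holds in its place. Consider a solvable problem whose objective is a smooth, locally strongly convex loss of $m$ linear measurements plus a weighted sum of the singular values of one or more matrices, with positive nonincreasing weights. On every level set, the distance to the solution set is at most a multiple of the proximal residual raised to the power $1/(q-1)$, where $q=2^{\min\{m,d+1\}}$ and $d$ counts the ties between consecutive weights. For all sizes and weights, this exponent is the best possible in the worst case. Tseng's theorem is a case with $d=0$. For nuclear-norm-regularized completion of a $p\times n$ matrix, $2\le p\le n$, the exact worst-case value is instead $q=\max\{4,2^{p-2}\}$. On certain least squares completion problems, the proximal gradient iterates converge at the exact rate $k^{-1/(q-2)}$ from an open set of starting points.

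**Key words.** Convex optimization, error bound, group lasso, nuclear norm, matrix completion, facial reduction, proximal gradient method.

## 1 Introduction

Regularized problems in regression and low-rank estimation are seldom strongly convex. The analysis of first-order methods for them rests instead on error bounds, which estimate the distance to the solution set by a computable residual. Tseng [15, Theorem 2] proved a Lipschitzian error bound for the group lasso, with no condition on the design matrix, and asked whether it extends to the nuclear norm. Zhou and So [18] showed that it does under strict complementarity, and that it can fail otherwise. Two questions remain.

**Question 1:** What is the best error bound that holds for all data?

We find the exact worst-case Hölder exponent for a family of regularizers that contains both the group lasso and the nuclear norm. We also find it for matrix completion, where the answer is different; see Section 2.

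**Question 2:** How slowly can a gradient method converge on a fixed problem of this kind?

An error bound gives only an upper estimate of the error of the iterates. We show that the proximal gradient method attains this estimate on suitable nuclear norm problems; see Section 3.

The problems we consider have the form
$$\min_{x\in\mathcal E}\ F(x):=f(x)+P(x),\qquad f(x)=h(Ax), \tag{1}$$
where $x=(x_J)_{J\in\mathcal J}$ is a finite collection of matrices $x_J\in\Re^{p_J\times n_J}$ with $p_J\le n_J$, the mapping $A:\mathcal E\to\Re^m$ is linear, $m\ge1$, and
$$P(x)=\sum_{J\in\mathcal J}\sum_{i=1}^{p_J}\omega_{J,i}\,\sigma_i(x_J),\qquad \omega_{J,1}\ge\cdots\ge\omega_{J,p_J}>0. \tag{2}$$
Here $\sigma_i$ is the $i$th largest singular value, and the regularization parameter is absorbed into the weights. Taking $p_J=1$ for all $J$ gives the group lasso penalty $\sum_J\omega_{J,1}\|x_J\|_2$. One group with equal weights gives the nuclear norm,
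$$\mathcal E=\Re^{p\times n},\qquad P(x)=\tau\|x\|_{\rm nuc},\qquad \tau>0. \tag{3}$$
Matrix completion is (3) with
$$Ax=(x_{ij})_{(i,j)\in\mathcal A}, \tag{4}$$
where $\mathcal A$ is the set of observed positions.

In what follows, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\mathcal S^k$ is the space of symmetric matrices of order $k$, and $\lambda_i$ is the $i$th largest eigenvalue. We set $\sigma_{p+1}=0$ for a matrix with $p$ rows. Constants in $O(\cdot)$ may depend on the problem data and on the bounded set under consideration. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

## 2 Error Bounds without Strict Complementarity

We keep the assumptions of [15, Theorem 2] on the loss.

**Assumption 1.** The function $h:\Re^m\to(-\infty,\infty]$ has an open convex domain, is differentiable there, and tends to $\infty$ at each boundary point of the domain. On every compact convex subset of the domain, $h$ is strongly convex and $\nabla h$ is Lipschitz continuous. Moreover, $F$ attains a finite minimum.

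Let $\bar{\mathcal X}$ be the solution set of (1), and let
$$\Delta(x):=F(x)-\min F,\qquad R(x):=\operatorname{prox}_P(x-\nabla f(x))-x,$$
where $\operatorname{prox}_P(y)$ minimizes $P+\frac12\|\cdot-y\|^2$. For $q\ge2$ we consider the following property.

**EB($q$) condition:** For every $\zeta\ge\min F$ there is a $\kappa>0$ such that
$$\operatorname{dist}(x,\bar{\mathcal X})\le\kappa\|R(x)\|^{\frac1{q-1}}\quad\text{and}\quad \operatorname{dist}(x,\bar{\mathcal X})\le\kappa\,\Delta(x)^{\frac1q}\qquad\text{whenever }F(x)\le\zeta. \tag{5}$$

We call EB($q$) *tight* for a problem if it holds and neither exponent in (5) can be increased for any $\zeta>\min F$. For the first inequality, we require this even when $x$ is further restricted by $\|R(x)\|\le\epsilon$, with $\epsilon>0$ arbitrary.

The Lipschitzian bound of Luo and Tseng [11] corresponds to $q=2$. Beyond polyhedral regularizers, it is known in two main situations.

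**C1.** $P$ is the group lasso penalty [15], the sparse group lasso penalty [17], or a sum of $\rho$-norms of groups with $1\le\rho\le2$ [19]. See [8] for recent primal-dual versions, and [9] for a Hölder exponent for least squares when $2<\rho<\infty$.

**C2.** $P$ is the nuclear norm and strict complementarity holds [18]. Related results under conditions of this type appear in [3, 4, 16].

The exponent for (2) is governed by two integers. The first is the number of *ties*,
$$d:=\#\{(J,i)\mid 2\le i\le p_J,\ \omega_{J,i}=\omega_{J,i-1}\}.$$
The second depends on the data. Since $h$ is strictly convex, $Ax$ takes a single value $\bar y$ on $\bar{\mathcal X}$. Let
$$v:=-A^T\nabla h(\bar y),\qquad g_{J,i}:=\sigma_i(v_J).$$
Call $(J,i)$, $i\le p_J$, *degenerate* at $\bar x\in\bar{\mathcal X}$ if $g_{J,i}=\omega_{J,i}$ and $\sigma_i(\bar x_J)=\sigma_{i'}(\bar x_J)$ for some $i'\le p_J+1$ with $g_{J,i'}\ne g_{J,i}$. Let $\nu$ be the least number of degenerate pairs at a solution. For the nuclear norm (3),
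$$\nu=\#\{i\mid\sigma_i(v)=\tau\}-\max_{\bar x\in\bar{\mathcal X}}\operatorname{rank}\bar x, \tag{6}$$
so $\nu=0$ is strict complementarity.

**Theorem 1** *Let $P$ have the form* (2).

**(a)** *Under Assumption 1, the level sets of $F$ are compact, and EB($q$) holds with*
$$q=2^{\,1+\min\{m-1,\,d,\,\nu\}}.$$
*In particular, it holds with $q=2^{\min\{m,d+1\}}$.*

**(b)** *For every $m$ and every integer $0\le N\le\min\{m-1,d\}$, there are $A$ and $b\in\Re^m$ such that EB($2^{N+1}$) is tight for $f(x)=\frac12\|Ax-b\|^2$. For the nuclear norm, this problem has $\nu=N$.*

The proof is in Appendix A. The group lasso has $d=0$, so Theorem 1(a) contains Tseng's theorem. The case $\nu=0$ recovers the nuclear norm bound of Zhou and So for (1). For the nuclear norm with arbitrary data, the best exponent of the residual is exactly
$$\frac1{2^{\min\{m,p\}}-1}.$$
In general, each additional tie doubles the worst-case value of $q$ until it reaches $2^m$. As noted in [15], the assumptions on $h$ cover linear, logistic, and Poisson regression.

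The sampling operator (4) is very special, so one may hope that it behaves much better than a general $A$. The next theorem shows that, for $p\ge4$, it saves exactly two doublings.

**Theorem 2** *Consider matrix completion* (3)–(4) *with $2\le p\le n$, and let $q=\max\{4,2^{p-2}\}$.*

**(a)** *Under Assumption 1, EB($q$) holds for every $\mathcal A$.*

**(b)** *There are $\mathcal A$ and $b$ such that EB($q$) is tight for $f(x)=\frac12\|Ax-b\|^2$.*

The proof is in Appendix B. For example, the best exponent valid for all $10\times10$ completion problems is $1/255$. To our knowledge, the exact exponents in Theorems 1 and 2 have not been published before.

Several ingredients come from earlier work. Separating the growth of the regularizer from the regularity of a feasibility problem is the approach of [4, 18]. Lemma 3 below is a growth property of the kind proved in [3, 18]. The feasibility problem is treated by facial reduction [2], with one square root lost per step, as in Sturm [13]. That polyhedrality can shorten this count was exploited by Lourenço [10]. For the plain nuclear norm, the upper bound in Theorem 1 is thus close to a combination of [18] and [13], and the example in Theorem 1(b) adapts Sturm's chain of equations. For completion, we use the semidefinite representation of the nuclear norm [5] and the view of Gram matrices as bar frameworks. Tanigawa [14] used this view to show that the number of facial reduction steps in semidefinite completion can grow linearly with the order. The main additional steps here are the count by ties (Lemmas 4 and 5), the planar rounding that gives the exact upper bound for completion (Lemma 6), and the examples that attain both bounds.

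Positivity of the weights is used in Lemma 5. What are the exact exponents when some weights vanish, as for the Ky Fan norms? We leave this open.

## 3 Convergence Rate of the Proximal Gradient Method

Suppose that $\nabla f$ is Lipschitz continuous on all of $\mathcal E$ with constant $L>0$. The proximal gradient (PG) method is
$$x^{k+1}=\operatorname{prox}_{P/L}\big(x^k-\nabla f(x^k)/L\big),\qquad k=0,1,\dots$$
It satisfies the standard inequality [15, Appendix A]
$$F(x^{k+1})\le F(u)+\tfrac L2\|u-x^k\|^2-\tfrac L2\|u-x^{k+1}\|^2\qquad\forall u\in\mathcal E. \tag{7}$$
A well-known argument (see, e.g., [1]) converts (5) into rates.

**Corollary 1** *Suppose that Assumption 1 holds and $\nabla f$ is $L$-Lipschitz on $\mathcal E$. Let $q$ be given by Theorem 1(a) or, for matrix completion, by Theorem 2(a). Then the PG iterates converge to some $\bar x\in\bar{\mathcal X}$. The convergence is linear if $q=2$. If $q>2$, then*
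$$\Delta(x^k)=O\big(k^{-\frac q{q-2}}\big),\qquad \|x^k-\bar x\|=O\big(k^{-\frac1{q-2}}\big), \tag{8}$$
*uniformly over $x^0$ in any level set of $F$.*

**Proof.** Write $\Delta_k=\Delta(x^k)$, which is nonincreasing by (7). In (7), let $u$ lie a fraction $t\in[0,1]$ of the way from $x^k$ to its nearest solution. Then (5) gives
$$\Delta_{k+1}\le(1-t)\Delta_k+\tfrac L2\kappa^2t^2\Delta_k^{2/q}.$$
Put $\beta=1-2/q$ and $t=2c\Delta_k^\beta$, where $c>0$ is small and depends only on the level set. Then $\Delta_{k+1}\le\Delta_k(1-c\Delta_k^\beta)$. For $q=2$ this is a linear rate. For $q>2$ it gives $\Delta_{k+1}^{-\beta}\ge\Delta_k^{-\beta}+\beta c$ as long as $\Delta_{k+1}>0$, and hence the first estimate in (8). By (7), the distance from $x^k$ to each solution is nonincreasing. So $x^k$ converges to a solution $\bar x$, and $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,\bar{\mathcal X})\le2\kappa\Delta_k^{1/q}$. ■

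These rates are attained along whole trajectories on fixed problems.

**Theorem 3** *Let $P$ be given by* (3) *with $2\le p\le n$. Consider either general $A$ with $m\ge p$ and $q=2^p$, or matrix completion with $q=\max\{4,2^{p-2}\}$. In each case there is a least squares problem, with a unique solution $\bar x$, having the following property. For every Lipschitz constant $L$ of $\nabla f$, there is a nonempty open set of starting points from which*
$$\Delta(x^k)\asymp k^{-\frac q{q-2}},\qquad \|x^k-\bar x\|\asymp k^{-\frac1{q-2}}\qquad(k\to\infty).$$

The proof is in Appendix C. For least squares completion with $L=1$, the PG method is the Soft-Impute algorithm [12]. Hence the exponent in its $O(1/k)$ rate cannot be improved independently of $p$, even if the constant may depend on the problem and the starting point. What are the exact rates of the accelerated methods on these examples?

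## 4 Appendix A: A Proof of Theorem 1

Let
$$G(x):=P(x)-\langle v,x\rangle,\qquad K:=\{x\mid G(x)=0\}.$$
Since $P$ is a norm and $v\in\partial P(\bar x)$ for $\bar x\in\bar{\mathcal X}$, we have $G\ge0$, and $K$ is a closed convex cone containing $\bar{\mathcal X}$. Moreover,
$$\Delta(x)=h(Ax)-h(\bar y)-\langle\nabla h(\bar y),Ax-\bar y\rangle+G(x). \tag{9}$$
Thus $\bar{\mathcal X}=\{x\in K\mid Ax=\bar y\}$. This set is bounded, because $P$ is constant on it. As $F$ is closed and convex, all its level sets are therefore compact. Strong convexity of $h$ on the image of a level set gives
$$\|Ax-\bar y\|^2+G(x)=O(\Delta(x))\qquad\text{on each level set.} \tag{10}$$

The first lemma reduces everything to function values. It is a version of the known equivalence between growth and error bounds [1, 4].

**Lemma 1** *Let $q\ge2$. If $\operatorname{dist}(x,\bar{\mathcal X})^q=O(\Delta(x))$ on every level set, then EB($q$) holds. It is tight if, in addition, there are points $u(s)$ with*
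$$\Delta(u(s))=O(s^q),\qquad s=O\big(\operatorname{dist}(u(s),\bar{\mathcal X})\big)\qquad(s\downarrow0). \tag{11}$$

**Proof.** Fix a level set, and choose $\rho>0$ so that its closed $\rho$-neighborhood lies in $\operatorname{dom}f$. On this neighborhood, $F$ is bounded and $\nabla f$ is Lipschitz. Let $x$ be in the level set, and put $r=R(x)$ and $x^+=x+r$. By boundedness, we need only consider $\|r\|\le\rho$. The vector $\nabla f(x^+)-\nabla f(x)-r$ lies in $\partial F(x^+)$ and has norm $O(\|r\|)$. By convexity,
$$\operatorname{dist}(x^+,\bar{\mathcal X})^q=O(\Delta(x^+))=O\big(\|r\|\operatorname{dist}(x^+,\bar{\mathcal X})\big).$$
Hence $\operatorname{dist}(x,\bar{\mathcal X})\le\|r\|+O(\|r\|^{1/(q-1)})$, which proves (5).

Clearly (11) rules out a larger second exponent. For the first, put $u=u(s)$ and $\mu=2\Delta(u)/\operatorname{dist}(u,\bar{\mathcal X})=O(s^{q-1})$. Let $z$ minimize $F+\mu\|\cdot-u\|$. Then $F(z)\le F(u)$ and $\|z-u\|\le\frac12\operatorname{dist}(u,\bar{\mathcal X})$, so $s=O(\operatorname{dist}(z,\bar{\mathcal X}))$. Also, some $w\in\partial F(z)$ has $\|w\|\le\mu$. Since $z=\operatorname{prox}_P(z-\nabla f(z)+w)$ and the proximal mapping is nonexpansive, $\|R(z)\|\le\mu$. Letting $s\downarrow0$ proves tightness. ■

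For $H\in\mathcal S^k$, let $H^+,H^-\succeq0$ be its positive and negative parts. Let $\Pi^+,\Pi^-,\Pi^0$ be the orthogonal projectors onto the ranges of $H^+$ and $H^-$ and onto $\ker H$.

**Lemma 2** *For each $H\in\mathcal S^k$ there is a $\gamma>0$ such that, whenever $\alpha I\preceq X\preceq\beta I$, the matrix $X'=\alpha\Pi^++\beta\Pi^-+\Pi^0X\Pi^0$ satisfies*
$$\|X-X'\|^2\le\gamma(\beta-\alpha)\big(\langle H^+,X-\alpha I\rangle+\langle H^-,\beta I-X\rangle\big).$$

**Proof.** We may assume that $H$ is diagonal. If $H_{ii}>0$, row $i$ of $X-X'$ is row $i$ of $M=X-\alpha I$, whose squared norm is $(M^2)_{ii}\le(\beta-\alpha)M_{ii}$. If $H_{ii}<0$, argue likewise with $M=\beta I-X$. Outside these rows and the corresponding columns, $X-X'$ vanishes. Summing gives the claim. ■

We use von Neumann's inequality $\langle y,x\rangle\le\sum_i\sigma_i(y)\sigma_i(x)$. Equality holds if and only if $x$ and $y$ have ordered singular value decompositions with the same orthogonal factors [7].

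The function $G$ is a sum of nonnegative terms, one for each group, and $K$ is a product over the groups. When working in one group, we omit $J$ and set
$$\delta_k:=\sum_{i=1}^k(\omega_i-g_i),\qquad 0\le k\le p.$$
We have $\delta_k\ge0$, since $\delta_k$ is the value of $G$ at the partial isometry formed from the first $k$ pairs of singular vectors of $v$.

**Lemma 3** *On bounded sets, $\operatorname{dist}(x,K)^2=O(G(x))$.*

**Proof.** It suffices to treat one group. The singular value decomposition gives $x=\sum_kc_kQ_k$, where $c_k=\sigma_k(x)-\sigma_{k+1}(x)\ge0$ and $Q_k$ is a partial isometry of rank $k$. Also $G(x)=\sum_kc_kG(Q_k)$. By sublinearity of $\operatorname{dist}(\cdot,K)$ and the Cauchy–Schwarz inequality, it suffices to prove the claim for $Q=UW^T$, where $U$ and $W$ have $k$ orthonormal columns. As $G(Q)\ge\delta_k$, we may assume that $\delta_k=0$.

For $y\in\Re^{p\times n}$, let $\hat y=\begin{pmatrix}0&y\\y^T&0\end{pmatrix}$. Its $p$ largest eigenvalues are the singular values of $y$. The matrix $Z=\frac12\binom UW\binom UW^T$ is a projector of rank $k$, and its upper right block is $Q/2$. For $H=g_kI-\hat v$,
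$$\langle H^+,Z\rangle+\langle H^-,I-Z\rangle=\langle H,Z\rangle+\operatorname{tr}H^-=\sum_{i\le k}g_i-\langle v,Q\rangle=G(Q).$$
By Lemma 2, $Z$ is within $O(G(Q)^{1/2})$ of $\Pi^-+\Pi^0Z\Pi^0$. Since $\operatorname{rank}\Pi^-\le k\le\operatorname{rank}(\Pi^-+\Pi^0)$, we can restore the trace to $k$ by moving the eigenvalues on the range of $\Pi^0$ within $[0,1]$. This yields $Z'$ with
$$0\preceq Z'\preceq I,\quad \operatorname{tr}Z'=k,\quad \langle\hat v,Z'\rangle=\sum_{i\le k}g_i,\quad \|Z-Z'\|=O(G(Q)^{1/2}).$$
Let $Q'$ be twice the upper right block of $Z'$. Choose $y$ with singular values $\omega_i$ and $\langle y,Q'\rangle=P(Q')$. The first two properties of $Z'$ bound $\langle\hat y,Z'\rangle$ by the sum of the $k$ largest eigenvalues of $\hat y$. Thus
$$P(Q')=\langle\hat y,Z'\rangle\le\sum_{i\le k}\omega_i=\sum_{i\le k}g_i=\langle v,Q'\rangle,$$
so $Q'\in K$. ■

Next, consider cones of the form
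$$D=\{(t,X_1,\dots,X_l)\mid t\in T,\ X_j\in\mathcal S^{k_j},\ \alpha_j(t)I\preceq X_j\preceq\beta_j(t)I\}, \tag{12}$$
where $T$ is a polyhedral cone and $\alpha_j,\beta_j$ are linear with $\alpha_j\le\beta_j$ on $T$. For $\bar z=(\bar t,\bar X_1,\dots,\bar X_l)\in D$, let $\nu_j$ count, with multiplicity, the eigenvalues of $\bar X_j$ in $\{\alpha_j(\bar t),\beta_j(\bar t)\}$. Put
$$\chi(D,\bar z):=\sum_j\min\{k_j-1,\nu_j\}.$$

**Lemma 4** *Let $B$ be linear, let $\bar z\in D$ satisfy $y:=B\bar z\ne0$, and let $N=\min\{\dim BD-1,\ \chi(D,\bar z)\}$. On bounded subsets of $D$,*
$$\operatorname{dist}(z,D\cap B^{-1}y)=O\big(\|Bz-y\|^{2^{-N}}\big).$$

**Proof.** We use induction on $\dim BD$. Blocks of order one can be absorbed into $T$ without changing $\chi$, so assume that all $k_j\ge2$. Let $\eta=\|Bz-y\|>0$.

Suppose first that $y$ is in the relative interior of $BD$. This is always so when $\dim BD=1$, since $y\neq0$. The image of some bounded set $D_0\subset D$ then contains a relative ball of radius $\rho>0$ about $y$. Choose $z_0\in D_0$ with $Bz_0=y-\rho(Bz-y)/\eta$. The point $(\rho z+\eta z_0)/(\rho+\eta)$ lies in $D\cap B^{-1}y$ and is within $O(\eta)$ of $z$.

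Otherwise, some linear functional $\varphi$ is nonnegative on $BD$, vanishes at $y$, and does not vanish on all of $BD$. If $H_j\in\mathcal S^{k_j}$ is the coefficient of $X_j$ in $\varphi(Bz)$, then
$$\varphi(Bz)=\ell(t)+\sum_j\Big(\langle H_j^+,X_j-\alpha_j(t)I\rangle+\langle H_j^-,\beta_j(t)I-X_j\rangle\Big) \tag{13}$$
with $\ell$ linear. For each $t\in T$, the sum vanishes for some admissible $X_1,\dots,X_l$. So $\ell\ge0$ on $T$, and every term in (13) is nonnegative and $O(\eta)$.

Let $D'=\{z\in D\mid\varphi(Bz)=0\}$. It contains $D\cap B^{-1}y$, and $\dim BD'<\dim BD$. By Lemma 2, it is described by $t\in T':=T\cap\ker\ell$ and
$$X_j=\alpha_j(t)\Pi_j^++\beta_j(t)\Pi_j^-+Y_j,$$
where $Y_j$ acts on $\ker H_j$ with eigenvalues in $[\alpha_j(t),\beta_j(t)]$. In the coordinates $(t,Y_1,\dots,Y_l)$, with empty blocks deleted, $D'$ again has the form (12).

By Hoffman's error bound for linear inequalities [6], $t$ is within $O(\eta)$ of some $t'\in T'$. Clip the eigenvalues of each $X_j$ to $[\alpha_j(t'),\beta_j(t')]$. This moves $z$ by $O(\eta)$ and keeps the terms of (13) of order $O(\eta)$.

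*Case (a): all $H_j$ vanish.* We have reached $D'$ at distance $O(\eta)$, and $\chi$ is unchanged. The induction hypothesis gives the claim.

*Case (b): some $H_j\ne0$.* Lemma 2 gives $z'\in D'$ with $\|z-z'\|=O(\eta^{1/2})$, and so $\|Bz'-y\|=O(\eta^{1/2})$. In passing to $D'$, both $k_j$ and $\nu_j$ decrease by $\operatorname{rank}H_j$. If $H_j\ne0$, the contribution of block $j$ to $\chi$ was therefore positive and drops by at least one. Since the dimension also drops, $N$ drops by at least one. The induction hypothesis at $z'$ gives the claim. ■

**Lemma 5** *$K$ is the image of a cone $D$ of the form* (12) *under a linear mapping. Each $x\in K$ has a preimage of norm $O(\|x\|)$, and some solution has a preimage $\bar z$ with $\chi(D,\bar z)\le\min\{d,\nu\}$.*

**Proof.** Fix a solution $\bar x$ with $\nu$ degenerate pairs. Products of cones (12) have the same form and $\chi$ is additive, so we work in one group. After orthogonal changes of coordinates, $v=[\operatorname{Diag}(g)\ \ 0]$. Summation by parts gives
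$$G(x)=\sum_{k=1}^p\delta_k\big(\sigma_k(x)-\sigma_{k+1}(x)\big)+\Big(\sum_ig_i\sigma_i(x)-\langle v,x\rangle\Big). \tag{14}$$
Thus $x\in K$ if and only if equality holds in von Neumann's inequality and $\sigma(x)$ belongs to
$$T:=\{t\in\Re^p\mid t_1\ge\dots\ge t_p\ge t_{p+1}:=0,\ \ t_k=t_{k+1}\text{ whenever }\delta_k>0\}.$$

Call a maximal interval $\Lambda=\{a+1,\dots,a'\}$ on which $g$ is constant a *level*. Call it *free* if $\delta_a=\dots=\delta_{a'}=0$. On a free level, $g_i=\omega_i>0$, so the level contains $|\Lambda|-1$ ties. On any level, the sequence $\delta_a,\dots,\delta_{a'}$ is nonnegative and concave, because $\omega$ is nonincreasing. If the level is not free, it follows that $\delta_k>0$ for $a<k<a'$, so each $t\in T$ is constant on it. If $g=0$ on the level, then $\delta_k>0$ for $a<k\le p$, so each $t\in T$ vanishes on it. Finally, if $\delta_k>0$, then neither $k$ nor $k+1$ belongs to a free level.

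We claim that $K$ consists of the matrices $[X\ \ 0]$, with $X$ symmetric and block diagonal along the levels, such that for some $t\in T$,
$$t_{a'}I\preceq X_\Lambda\preceq t_{a+1}I\quad\text{on free levels},\qquad X_\Lambda=t_{a'}I\quad\text{on the others}. \tag{15}$$
Let $x\in K$, and let $U,W$ be orthogonal factors common to $x$ and $v$. They commute with $vv^T$ and $v^Tv$, respectively. So they are block diagonal, and their blocks coincide on each level where $g>0$. Hence $x$ has the stated form with $t=\sigma(x)$. Conversely, under (15) the ordered singular values of $x$ are the eigenvalues of the successive blocks. They agree with $t$ outside the free levels. Both parts of (14) then vanish, which proves the claim.

Now (15) defines $D$, with one matrix variable for each free level. The choice $t=\sigma(x)$ gives preimages of norm $O(\|x\|)$. Also $\sum_j(k_j-1)$ is at most the number of ties in the group.

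For $\bar x$, start from $\bar t=\sigma(\bar x)$ and modify it on each free level with $|\Lambda|\ge2$. Increase $\bar t_{a+1}$ slightly, unless $a\ge1$ and $\sigma_a(\bar x)=\sigma_{a+1}(\bar x)$. Decrease $\bar t_{a'}$ slightly, unless $\sigma_{a'}(\bar x)=\sigma_{a'+1}(\bar x)$. Then $\bar t\in T$ and (15) still holds. An eigenvalue of this block can now equal one of its two bounds only if it equals $\sigma_a(\bar x)$ or $\sigma_{a'+1}(\bar x)$, in which case its index is degenerate. Summing over the groups gives $\chi\le\min\{d,\nu\}$. ■

**Proof of Theorem 1(a).** If $\bar y=0$, then $P(\bar x)=\langle v,\bar x\rangle=0$ on $\bar{\mathcal X}$, so $\bar{\mathcal X}=\{0\}$. By (10), $P(x)=G(x)+O(\|Ax\|)=O(\Delta(x)^{1/2})$ on level sets, and Lemma 1 gives EB(2).

Let $\bar y\ne0$. By (10) and Lemma 3, each $x$ in a level set has a nearest point $x'\in K$ with
$$\|x-x'\|+\|Ax'-\bar y\|=O(\Delta(x)^{1/2}). \tag{16}$$
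Apply Lemma 4 to a bounded preimage of $x'$, taking for $B$ the composition of $A$ with the mapping of Lemma 5. Since $\dim BD\le m$, we get $\operatorname{dist}(x,\bar{\mathcal X})=O(\Delta(x)^{1/q})$ with the stated $q$. Lemma 1 completes the proof. ■

**Proof of Theorem 1(b).** Let $v_J=[\operatorname{Diag}(\omega_J)\ \ 0]$, and define $G$ and $K$ from this $v$. The levels are the runs of equal weights, and all are free. By (15), $K$ consists of the block diagonal matrices with positive semidefinite blocks in which, within a group, the smallest eigenvalue of each block is at least the largest eigenvalue of the next.

Number the ties $1,\dots,d$ so that, within each group, larger indices $i$ come first. Suppose that tie $l$ is $(J,i)$, that its level begins at $i_0$, and that the next level begins at $i_1$. Define
$$\phi_l(x)=(x_J)_{ii}-(x_J)_{i_1i_1},\qquad \psi_l(x)=(x_J)_{i_0i},$$
omitting the subtracted term if there is no next level. For $x\in K$, these are a diagonal entry of a positive semidefinite matrix and another entry in the same column. So $\phi_l(x)=0$ implies $\psi_l(x)=0$. Set
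$$Ax=\big(\langle v,x\rangle,\ \phi_1,\ \phi_2-\psi_1,\ \dots,\ \phi_N-\psi_{N-1},\ 0,\dots,0\big),\qquad b=2e_1, \tag{17}$$
where $e_1$ is the first coordinate vector. If $N=0$, only the first component is nonzero. Then
$$F(x)=\tfrac32+\tfrac12\|Ax-e_1\|^2+G(x).$$

For $z\in\Re^d$, define $x(z)\in K$ by the blocks $\mu_\Lambda I+w_\Lambda w_\Lambda^T$. Here $w_\Lambda$ has first entry $1$, its other entries are the $z_l$ of the ties in $\Lambda$, and $\mu_\Lambda$ is the sum of $\|w_{\Lambda'}\|^2$ over the later levels of the group. Then
$$\psi_l(x(z))=z_l,\qquad \phi_l(x(z))=z_l^2+\sum_{j\in S_l}z_j^2,$$
where $S_l\subset\{1,\dots,l-1\}$ is the set of ties in the next level. In particular, $\bar x=x(0)/\langle v,x(0)\rangle$ satisfies $A\bar x=e_1$. Hence $\bar{\mathcal X}=\{x\in K\mid Ax=e_1\}$, and $v$ agrees with its definition in Section 2. By induction on $l$, we have $\phi_l=\psi_l=0$ on $\bar{\mathcal X}$ for all $l\le N$.

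The proof of (a) gives EB($2^{N+1}$), since $\dim BD\le\operatorname{rank}A\le N+1$. If $N=0$, then $u(s)=(1+s)\bar x$ satisfies (11). If $N\ge1$, let
$$z_1=s^{2^{N-1}},\qquad z_l=\Big(z_{l-1}-\sum_{j\in S_l}z_j^2\Big)^{1/2}\quad(2\le l\le N),\qquad z_l=0\quad(l>N).$$
By induction, these are well defined for small $s>0$, and $z_l=(1+o(1))s^{2^{N-l}}$ for $l\le N$. Put $u(s)=x(z)/\langle v,x(z)\rangle$. Only the second component of $Au(s)-e_1$ is nonzero, so $\Delta(u(s))=O(z_1^4)=O(s^{2^{N+1}})$. On the other hand, $\psi_N(u(s))\asymp s$, while $\psi_N=0$ on $\bar{\mathcal X}$. Thus (11) holds.

For the nuclear norm, the solutions are the matrices $[S\ \ 0]$ with $S\succeq0$, $\operatorname{tr}S=1/\tau$, and last $N$ rows zero. By (6), $\nu=N$. ■

## 5 Appendix B: A Proof of Theorem 2

If some solution has rank at least three, Theorem 1 already gives the required bound. The following two lemmas handle the remaining case. The first says that a nearly planar approximate completion can be rounded at a cost that is linear in its third eigenvalue.

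**Lemma 6** *Let $\bar M\succeq0$ have order at least three, and let $E$ be a set of index pairs. Let $\mathcal C$ be the set of positive semidefinite matrices that agree with $\bar M$ on the diagonal and on $E$. For $M\succeq0$ in a bounded set, let $\eta$ be the largest deviation of $M$ from $\bar M$ on these entries. Then*
$$\operatorname{dist}(M,\mathcal C)=O\big(\eta^{1/2}+\lambda_3(M)\big).$$

**Proof.** By boundedness, we may assume that $\epsilon:=\eta^{1/2}+\lambda_3(M)$ is small. Use the eigendecomposition to write $M$ as the Gram matrix of vectors $w_i$. Let $w_i'\in\Re^2$ consist of the coordinates belonging to the two largest eigenvalues. The Gram matrix of the $w_i'$ is $M+O(\epsilon)$.

Put $\rho_i=\bar M_{ii}^{1/2}$. If $\rho_i=0$, then $\|w_i'\|=O(\epsilon)$, and replacing $w_i'$ by $0$ satisfies all constraints involving $i$. We may therefore discard these indices. For the others, $\|w_i'\|=\rho_i+O(\epsilon)$. Let $\theta_i$ be the polar angle of $w_i'$, with all angles taken modulo $2\pi$.

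For $(i,j)\in E$, write $\bar M_{ij}=\rho_i\rho_j\cos\gamma_{ij}$ with $\gamma_{ij}\in[0,\pi]$. For a suitable sign,
$$\theta_i-\theta_j=\pm\gamma_{ij}+O(\epsilon). \tag{18}$$
If $0<\gamma_{ij}<\pi$, this follows from $\cos(\theta_i-\theta_j)=\cos\gamma_{ij}+O(\epsilon)$. If $\gamma_{ij}\in\{0,\pi\}$, we use the original vectors, which satisfy
$$\|w_i/\rho_i-\cos\gamma_{ij}\,w_j/\rho_j\|^2=O(\eta)=O(\epsilon^2).$$
The same bound holds for their projections $w_i',w_j'$, and (18) follows.

Choose a spanning forest of the graph $E$. Define angles $\theta_i'$ that equal $\theta_i$ at the roots and satisfy (18) without error on the forest. Then $\theta_i'=\theta_i+O(\epsilon)$. On any other edge, the error of $\theta'$ in (18) is $O(\epsilon)$. This error is a signed sum of the fixed angles $\gamma$ around a cycle, so it belongs to a finite set independent of $M$. It is therefore zero when $\epsilon$ is small. The Gram matrix of the vectors $\rho_i(\cos\theta_i',\sin\theta_i')$ thus lies in $\mathcal C$ and is within $O(\epsilon)$ of $M$. ■

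**Lemma 7** *Let $r\ge3$ and let $B$ be linear on $\mathcal S^r$. Suppose that $\{S\succeq0\mid BS=y\}$ is nonempty and contains only matrices of rank at most two. For $S\succeq0$ in a bounded set,*
$$\lambda_3(S)=O\big(\|BS-y\|^{2^{3-r}}\big).$$

**Proof.** Let $\eta=\|BS-y\|$. The affine set $B^{-1}y$ meets the positive semidefinite cone but not its interior. By separation, some nonzero $H\succeq0$ is orthogonal to all of $B^{-1}y$, so $\langle H,S\rangle=O(\eta)$. Let $c$ be a unit eigenvector of $H$ with a positive eigenvalue. Then $c^TSc=O(\eta)$, which proves the claim for $r=3$.

If $r>3$, we get $\|Sc\|=O(\eta^{1/2})$, so $S$ is within $O(\eta^{1/2})$ of its compression to $c^\perp$. Every feasible matrix annihilates $c$, so the hypotheses hold on $c^\perp$. Induction on $r$ and the Lipschitz continuity of $\lambda_3$ give the claim. ■

**Proof of Theorem 2(a).** Let $r\le p$ be the number of singular values of $v$ equal to $\tau$. If some solution has rank at least three, then $\nu\le p-3$ by (6), and Theorem 1(a) applies. It also applies if $r=0$, since then $\nu=0$. So assume that $r\ge1$ and that every solution has rank at most two.

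Let the columns of $U$ and $W$ be the $r$ leading pairs of singular vectors of $v$. By (14) and (15), $K=\{USW^T\mid S\succeq0\}$. For $x=USW^T\in K$, put
$$M(x)=\binom UW S\binom UW^T=\begin{pmatrix}xv^T/\tau&x\\x^T&v^Tx/\tau\end{pmatrix}\succeq0 .$$
The matrix $v$ lies in the range of $A^T$, so it is supported on $\mathcal A$. Consequently, every diagonal entry of $M(x)$ is a linear function of the observed entries of $x$.

Fix $\bar x\in\bar{\mathcal X}$. Apply Lemma 6 to $\bar M=M(\bar x)$, with $E$ the positions $\mathcal A$ in the upper right block. If $M'\in\mathcal C$, its upper right block $x'$ satisfies $Ax'=\bar y$. A Gram factorization of $M'$ gives $x'=Q_1^TQ_2$ with $\|Q_1\|^2+\|Q_2\|^2=\operatorname{tr}M'$. Hence
$$\|x'\|_{\rm nuc}\le\|Q_1\|\|Q_2\|\le\tfrac12\operatorname{tr}M'=\tfrac12\operatorname{tr}\bar M=\|\bar x\|_{\rm nuc},$$
so $x'\in\bar{\mathcal X}$. For bounded $x\in K$ and $\eta=\|Ax-\bar y\|$, we conclude that
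$$\operatorname{dist}(x,\bar{\mathcal X})=O\big(\eta^{1/2}+\lambda_3(M(x))\big).$$
If $r\le2$, the last term vanishes. Otherwise it equals $2\lambda_3(S)=O(\eta^{2^{3-r}})$ by Lemma 7. In both cases the distance is $O(\eta^{2/q})$. Now (16), which does not require $\bar y\neq0$, and Lemma 1 give EB($q$). ■

**Proof of Theorem 2(b).** We choose $\bar x=[\bar S\ \ 0]$ with $\bar S\succeq0$ and a set $\mathcal A$ containing the diagonal. We then set $v=\tau[I\ \ 0]$ and $b=A(\bar x+v)$. Since $-\nabla f(\bar x)=v\in\partial P(\bar x)$, the point $\bar x$ is a solution, and
$$K=\{[S\ \ 0]\mid S\succeq0\},\qquad \Delta(x)=\tfrac12\|A(x-\bar x)\|^2+G(x).$$

*Case (a): $p\in\{2,3\}$.* Take $\bar S=e_1e_1^T$, and observe all entries except $(1,2)$ and $(2,1)$. The solution is unique. The curve $u(s)=[(e_1+se_2)(e_1+se_2)^T\ \ 0]$ has $\Delta(u(s))=s^4/2$ and satisfies (11).

*Case (b): $p\ge4$.* Let $j_k=1$ for even $k$ and $j_k=2$ for odd $k$. Let $w_1,w_2,w_3$ be the standard basis of $\Re^3$, and let
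$$w_k=w_{k-1}+w_{j_k}\qquad(4\le k\le p).$$
For $k\ge3$, the third coordinate of $w_k$ is $1$, so $w_1,w_2,w_k$ are linearly independent. Let $\bar S$ be the Gram matrix of $w_1,\dots,w_p$. Observe the diagonal, the entries $(2,1),(3,1),(3,2)$, and the entries $(k,k-1),(k,j_k)$ for $4\le k\le p$.

We first show that the solution is unique. Let $S\succeq0$ be bounded, with observed entries within $\eta$ of those of $\bar S$. Put $\eta_k=\eta^{2^{3-k}}$, and for $k\ge4$ put $c_k=e_k-e_{k-1}-e_{j_k}\in\ker\bar S$. We claim that
$$S_{ij}-\bar S_{ij}=O(\eta_k)\quad(i,j\le k,\ k\ge3),\qquad \|Sc_k\|=O(\eta_k)\quad(k\ge4). \tag{19}$$
This is clear for $k=3$. Suppose that it holds for $k-1$. Every entry occurring in $c_k^TSc_k$ is observed or lies in the leading block of order $k-1$. Thus $c_k^TSc_k=O(\eta_{k-1})$, and so $\|Sc_k\|=O(\eta_k)$. The identity $S_{ik}=S_{i,k-1}+S_{i,j_k}+(Sc_k)_i$ for $i<k$ completes the induction. Taking $\eta=0$ shows that $\bar{\mathcal X}=\{\bar x\}$.

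Next we deform the vectors. Keep $w_1,w_2,w_3$ fixed, and set $w_4(t)=w_4+tw_2$ for small $t>0$. Among the observed entries of the leading block of order four, only $(4,4)$ changes, and it changes by $t^2$. We construct $w_5(t),\dots,w_p(t)$, continuous in $t$, so that all other observed entries are unchanged and
$$\xi_k:=\langle w_k(t)-w_k,\,w_{j_{k+1}}\rangle>0,\qquad \|w_k(t)-w_k\|\asymp\xi_k\asymp t^{2^{4-k}}. \tag{20}$$
This holds for $k=4$. Suppose that it holds for $k-1$.

Let $\Gamma(t)$ be the Gram matrix of the pair $w_{k-1}(t),w_{j_k}$, let $\Gamma=\Gamma(0)\succ0$, and let $\mathbf 1=(1,1)^T$. The matrix $\Gamma(t)-\Gamma$ has off-diagonal entries $\xi_{k-1}$ and diagonal entries $O(t^2)=o(\xi_{k-1})$. The inner products of $w_k(t)$ with this pair are required to be $\Gamma\mathbf 1$. The vector $\pi(t)$ in the span of the pair with these inner products equals $w_k+O(\xi_{k-1})$, and
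$$\|\pi(t)\|^2=\mathbf 1^T\Gamma\,\Gamma(t)^{-1}\Gamma\mathbf 1=\|w_k\|^2-2\xi_{k-1}+o(\xi_{k-1}).$$
Let $\mathbf n(t)$ be a continuous unit normal to this span. Since $w_1,w_2,w_{k-1}$ are independent, we can orient it so that $\langle\mathbf n(0),w_{j_{k+1}}\rangle>0$. Then
$$w_k(t):=\pi(t)+\big(\|w_k\|^2-\|\pi(t)\|^2\big)^{1/2}\,\mathbf n(t)$$
has the required norm and inner products. Its normal component has length of order $\xi_{k-1}^{1/2}$, so (20) holds for $k$.

Let $S(t)$ be the Gram matrix of the deformed vectors, and put $u(s)=[S(t)\ \ 0]$ with $t=s^{2^{p-4}}$. Then $\Delta(u(s))=t^4/2=s^q/2$ and $\|u(s)-\bar x\|\ge\xi_p\asymp s$. Thus (11) holds. In both cases, part (a) and Lemma 1 give tightness. ■

## 6 Appendix C: A Proof of Theorem 3

For general $A$, we use the problem (17) with $N=p-1$. For completion, we use the problem of Theorem 2(b). Each has a unique solution $\bar x$ and a continuous curve satisfying (11). We first show that there is a line $\mathcal L$ through $\bar x$ such that
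$$\operatorname{dist}(x,\mathcal L)=O\big(\Delta(x)^{2/q}\big)\qquad\text{whenever }\Delta(x)\le1. \tag{21}$$
By (16), it suffices to prove that $\operatorname{dist}(x,\mathcal L)=O(\eta^{4/q})$ for bounded $x=[S\ \ 0]\in K$, where $\eta=\|Ax-\bar y\|$.

For (17), $S\succeq0$ gives $\psi_l=O(\phi_l^{1/2})$. By induction, $\phi_l=O(\eta^{2^{1-l}})$ and $\psi_l=O(\eta^{2^{-l}})$. Since $2^{1-N}=4/q$, all entries of $S$ other than $S_{11}$ and $S_{12}=S_{21}=\psi_N$ are $O(\eta^{4/q})$. The first component of $A$ then gives $S_{11}=1/\tau+O(\eta^{4/q})$. So we can take for $\mathcal L$ the line along which only $S_{12}=S_{21}$ varies. The same choice works for completion with $p\le3$, where all other entries are observed.

For completion with $p\ge4$, we have $\eta_{p-1}=\eta^{4/q}$. By (19), only the vector $y=(S_{ip}-\bar S_{ip})_{i<p}$ needs attention. Up to errors $O(\eta_{p-1})$, it satisfies
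$$c_k^Ty=0\quad(4\le k<p),\qquad y_{p-1}=y_{j_p}=0,$$
where the last, zero, coordinate of $c_k$ is omitted. The exact solutions of this system are $y_i=\langle w_i,\xi\rangle$ with $\xi\in\Re^3$ orthogonal to $w_{p-1}$ and $w_{j_p}$. They form a line, and (21) follows.

Let $a(x)$ be the signed coordinate, measured from $\bar x$, of the projection of $x$ onto $\mathcal L$. By (5), (11), and (21), we have $\operatorname{dist}(u(s),\mathcal L)=O(s^2)$ and $|a(u(s))|\asymp s$. By continuity, we can orient $\mathcal L$ so that, for every small $a>0$, some point $u_a$ on the curve has $a(u_a)=a$ and $\Delta(u_a)=O(a^q)$.

Choose $C$ that serves as the constant in this last estimate, and also in (5), (8), and (21) on the level set $\{\Delta\le1\}$. Fix
$$c=\frac L{16C},\qquad M>\max\big\{C,\ 2^qC(c/2)^{-\frac q{q-2}}\big\},$$
and, for small $\epsilon\in(0,1)$, let
$$\mathcal U=\{x\mid a(x)>0,\ \ \Delta(x)<\min\{Ma(x)^q,\epsilon\}\}.$$
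This set is open, and it contains $u_a$ for all small $a$.

Suppose that $x^k\in\mathcal U$, and write $a=a(x^k)$. Then $a\le C\epsilon^{1/q}$. If $\epsilon$ is small enough, $u_a$ is defined, the integer $j=\lfloor ca^{2-q}\rfloor$ satisfies $j\ge\frac c2a^{2-q}\ge1$, and by (21),
$$\|x^k-u_a\|\le\operatorname{dist}(x^k,\mathcal L)+\operatorname{dist}(u_a,\mathcal L)\le2CM^{2/q}a^2\le a/4.$$
Summing (7) with $u=u_a$ gives, for $0\le i\le j$,
$$\|x^{k+i}-u_a\|^2\le\frac{a^2}{16}+\frac{2j}LCa^q\le\frac{a^2}4.$$
Hence $a(x^{k+i})\ge a/2$. Applying (8) with starting point $x^k$ gives
$$\Delta(x^{k+j})\le Cj^{-\frac q{q-2}}<M(a/2)^q\le Ma(x^{k+j})^q.$$
Since $\Delta$ does not increase along the iterates, $x^{k+j}\in\mathcal U$.

Starting from $x^0\in\mathcal U$, we thus obtain times $0=k_0<k_1<\cdots$ at which the iterates lie in $\mathcal U$. With $a_l=a(x^{k_l})$, they satisfy
$$k_{l+1}-k_l\ge\tfrac c2a_l^{2-q},\qquad a(x^k)\ge a_l/2\quad(k_l\le k\le k_{l+1}).$$
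For $l\ge1$ and $k_l\le k\le k_{l+1}$, we have $k\ge\frac c2a_{l-1}^{2-q}$, and so
$$\|x^k-\bar x\|\ge\frac{a_l}2\ge\frac{a_{l-1}}4\ge\frac14\Big(\frac{2k}c\Big)^{-\frac1{q-2}}.$$
By (5), $\Delta(x^k)$ is then at least a positive multiple of $k^{-q/(q-2)}$. Corollary 1 supplies the matching upper bounds. ■
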